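\documentclass[a4paper,11pt]{article}
\usepackage[hscale=0.72,centering]{geometry}
\usepackage{times,amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lit}{\mathcal{L}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The branching matrix bound for $k$-SAT thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mossel and Sen showed that a random 2-SAT formula with sign-dependent clause probabilities is satisfiable with high probability when the largest eigenvalue of a branching matrix is below $1$. We prove the corresponding statement for every fixed $k\ge3$, with the threshold $r_k$ of uniform random $k$-SAT in place of $1$. If clauses with $i$ positive literals have density $w_i$, the sufficient condition is $\inf_{t>0}\sum_i w_it^{i-k/2}<r_k$. Thus no fixed distribution of signs lowers the threshold, and any imbalance between positive and negative literals raises it.

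This is a special case of a criterion for independent clauses on $n$ variables with arbitrary probabilities of size $O(n^{1-k})$. In particular, such a formula is satisfiable with high probability if, for a constant $\alpha<r_k$, the expected degrees of the two literals of each variable have geometric mean at most $k\alpha/2$. The constant $r_k$ is best possible. We also prove the analogous extremal result for MAX-SAT. The proof interpolates between formulas with different numbers of variables.
\end{abstract}

\section{Introduction}

\subsection{Background}

A uniform random $k$-SAT formula with $n$ variables and $\alpha n$ clauses is satisfiable with high probability when $\alpha$ is below a constant $r_k$, and unsatisfiable with high probability when $\alpha$ is above it. This is classical for $k=2$, where $r_2=1$ \cite{CR,Goerdt}. It was proved for large $k$ by Ding, Sly and Sun \cite{DSS}, and recently for all $k$ by Carenini \cite{Carenini}; see \cite{OAI1} for another proof and \cite{AV} for the value of $r_k$. It is natural to ask how the threshold responds when some clauses are more likely than others.

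For $k=2$ there are precise answers. Mossel and Sen \cite{MS} give a clause with $i$ positive literals the probability $\alpha_i/2n$. Chains of implications then grow like a two-type branching process whose mean matrix has largest eigenvalue
\begin{equation}\label{eq:MS}
\rho=\tfrac12\left(\alpha_1+\sqrt{\alpha_0\alpha_2}\right),
\end{equation}
and if $\alpha_0\alpha_2>0$ the transition occurs at $\rho=1$. There are related criteria for prescribed literal degrees \cite{CFS}, for weighted variables \cite{FR} and for general kernels \cite{HS}. The number \eqref{eq:MS} never exceeds the clause density $(\alpha_0+2\alpha_1+\alpha_2)/4$. So none of the models in \cite{MS} becomes unsatisfiable before the uniform one.

For $k\ge3$ there is no implication digraph, and much less is known. Larsson and Markstr\"om \cite{LM} studied biased formulas, in which each literal is positive independently with probability $q$. They showed that the threshold rises quadratically near $q=1/2$ and has order $q^{1-k}$ as $q\to0$. Sign-dependent formulas also arise when a player repeatedly keeps one of several random clauses in order to delay unsatisfiability \cite{Perkins,DDHM}. Dani, D\'iaz, Hayes and Moore \cite{DDHM} proved that three choices suffice for this for all $k\ge3$, and two choices for $3\le k\le25$.

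Here we show that the satisfiable half of the theorem of Mossel and Sen holds for every $k\ge3$, with the optimal constant $r_k$. Our criterion applies to independent clauses with arbitrary probabilities $O(n^{1-k})$. These may depend on the variables and on the signs in any way, and they need not converge to a kernel. It follows that in this class the uniform model is extremal for a given maximum expected degree, both for satisfiability and for MAX-SAT. We also obtain a $k$-SAT form of the satisfiability condition of Cooper, Frieze and Sorkin \cite{CFS} for expected degrees, an explicit gain in the threshold at every bias $q\ne1/2$, and the sufficiency of two choices for every $k\ge3$.

The closest earlier work is that of Vorobyev \cite{Vor}. Confirming a conjecture from \cite{LDM}, he proved that the threshold and the MAX-SAT value are unchanged if each clause draws its signs with its own random bias of mean $1/2$. He colours the literals with two colours and recolours one variable at a time, using the fact that the two values of a new variable fail independently. We take this idea from him. For a formula with $bn$ all-positive and $cn$ all-negative clauses, his recolouring leads to two uniform formulas of densities $2b$ and $2c$, and so to the condition $2\max(b,c)<r_k$. When $b\ne c$ this does not even reach total density $r_k$. Our new step is to let the number of variables change. We destroy variables and create others at unequal rates, tuned so that both final formulas have density $2\sqrt{bc}$. This is how the geometric mean in \eqref{eq:MS} appears for all $k$.

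The other ingredients have the following sources. We reduce general clause probabilities to the case just described by combining the clause interpolation of \cite{FL,BGT} with weak regularity \cite{FK} and a weighted arithmetic--geometric mean inequality. Similar weights are used for the spectral radius of a hypergraph in \cite{LuMan}, and a related comparison for spin glasses appears in \cite{BS}. To pass from $o(n)$ violated clauses to none, we adapt to unequal probabilities an argument developed for the uniform model by Carenini \cite{Carenini}, OpenAI \cite{OAI2} and Panchenko \cite{Pan}.

\subsection{Definitions and statements of main results}

Throughout, $k\ge3$ is fixed, and \emph{with high probability} means with probability tending to one as $n\to\infty$. There are $n$ boolean variables. Each variable $x$ has a positive literal $x$ and a negative literal $\bar x$, and $\lit$ is the set of all $2n$ literals. A \emph{clause} $C$ is a disjunction of $k$ literals on distinct variables, and we identify it with its set of literals. We write $U(F)$ for the least number of clauses of a formula $F$ that an assignment can violate. Thus $F$ is satisfiable iff $U(F)=0$.

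Given an \emph{array} $p=(p_C)$, the random formula $F(p)$ contains each clause $C$ independently with probability $p_C$. The \emph{expected degree} of a literal $u$ is $d(u)=\sum_{C\ni u}p_C$. Put
\[
\nu_n=\frac{k!}{2^kn^{k-1}}.
\]
The \emph{uniform array of density} $\alpha$ is $p_C=\alpha\nu_n$. It gives $\alpha n+O(1)$ clauses on average, and its expected degrees tend to $k\alpha/2$ from below. We use two known facts about it.
\begin{enumerate}
\item[(F1)] There is $r_k\in(0,\infty)$ such that the uniform formula of density $\alpha$ is with high probability satisfiable if $\alpha<r_k$ and unsatisfiable if $\alpha>r_k$ \cite{Carenini,OAI1}.
\item[(F2)] For the uniform formula $F$ of density $\alpha$, the limit $e_k(\alpha)=\lim_n\E U(F)/n$ exists \cite[Theorem 1]{BGT}.
\end{enumerate}
These are usually stated for a fixed number of clauses. The change of model is harmless in (F1) by monotonicity, and in (F2) because it affects $O(\sqrt n)$ clauses on average.

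\begin{definition}\label{def:maj}
The \emph{clause polynomial} of $p$ is $\Lambda_p(y)=\sum_Cp_C\prod_{u\in C}y_u$. A vector $a\in[0,\infty)^\lit$ is a \emph{majorant} of $p$ if
\[
\Lambda_p(y)\le\sum_{u\in\lit}a_uy_u^k\qquad\text{for all }y\in[0,\infty)^\lit .
\]
We put $\rho(a)=\max_x2\sqrt{a_xa_{\bar x}}$.
\end{definition}

Majorants are easy to produce. For any positive weights $(z_u)_{u\in\lit}$ we have $\prod_{u\in C}(y_u/z_u)\le\frac1k\sum_{u\in C}(y_u/z_u)^k$. Therefore
\begin{equation}\label{eq:weights}
a_u=\frac1{kz_u^k}\sum_{C\ni u}p_C\prod_{v\in C}z_v
\end{equation}
defines a majorant. To see what $\rho(a)$ measures, let $k=2$ for a moment. The branching matrix of the implication digraph is $\mathbf M_{uv}=p_{\bar u\vee v}$, and \eqref{eq:weights} reads $a_u=(\mathbf Mz)_{\bar u}/2z_u$. If $z$ is a positive eigenvector of $\mathbf M$, then $\rho(a)$ is exactly its eigenvalue, which is the largest eigenvalue of $\mathbf M$.

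For $b,c>0$ define
\[
\varphi(b,c)=\cosh\left(\frac{\log(b/c)}{2(k-1)}\right)e_k\big(2\sqrt{bc}\big),
\]
and let $\varphi(b,c)=0$ if $bc=0$. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $k\ge3$ and $K\ge1$. For each $n$, let $p$ be an array and $a$ a majorant of $p$, with $p_C\le Kn^{1-k}$ for all $C$ and $a_u\le K$ for all $u$.\\
(a) If $\limsup_n\rho(a)<r_k$, then $F(p)$ is satisfiable with high probability.\\
(b) Whatever the value of $\rho(a)$,
\[
\E U(F(p))\le\sum_x\varphi(a_x,a_{\bar x})+o(n)\le\sum_xe_k(a_x+a_{\bar x})+o(n).
\]
\end{theorem}

Constant weights give a statement about degrees alone.

\begin{corollary}\label{cor:deg}
Fix $K$ and $\alpha$, and suppose that $p_C\le Kn^{1-k}$ for all $C$.\\
(a) If $\alpha<r_k$ and $\sqrt{d(x)d(\bar x)}\le k\alpha/2$ for all $x$, then $F(p)$ is satisfiable with high probability.\\
(b) If $d(x)+d(\bar x)\le k\alpha$ for all $x$, then $\E U(F(p))\le e_k(\alpha)n+o(n)$.
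\end{corollary}

The uniform array shows that neither $r_k$ nor $e_k(\alpha)$ can be improved. For arrays of product form, a better choice of weights replaces the maximum over $x$ by an average.

\begin{corollary}\label{cor:cfs}
Fix $K\ge1$. Give each literal a weight $\omega_u\in[1/K,K]$, put $D=\sum_u\omega_u$, and let $p_C=(k-1)!\,D^{1-k}\prod_{u\in C}\omega_u$, so that $d(u)=\omega_u+O(1/n)$. If
\[
\limsup_n\ \frac2k\left(\frac2D\sum_x(\omega_x\omega_{\bar x})^{k/(2k-2)}\right)^{k-1}<r_k,
\]
then $F(p)$ is satisfiable with high probability.
\end{corollary}

At $k=2$ this becomes $2\sum_x\omega_x\omega_{\bar x}\le(1-\eps)D$. That is the condition of \cite{CFS}, with expected degrees in place of prescribed ones.

We now turn to the model of \cite{MS} with clauses of length $k$. In the \emph{sign-dependent model} a clause with $i$ positive literals has probability $\alpha_i\nu_n$, where $\alpha_0,\dots,\alpha_k\ge0$ are constants. Such clauses have density $w_i=2^{-k}\binom ki\alpha_i$, and the total density is $\alpha=\sum_iw_i$. Let
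\begin{equation}\label{eq:rho}
\rho=\inf_{t>0}\sum_{i=0}^kw_i\,t^{i-k/2}.
\end{equation}
For $k=2$ this is \eqref{eq:MS}. Call the model \emph{balanced} if $\sum_iw_i(i-k/2)=0$. The sum in \eqref{eq:rho} is convex in $\log t$, and at $t=1$ it has value $\alpha$ and derivative $\sum_iw_i(i-k/2)$. Hence $\rho\le\alpha$, with equality iff the model is balanced.

\begin{theorem}\label{thm:sign}
Let $F$ be drawn from the sign-dependent model with $k\ge3$.\\
(a) If $\rho<r_k$, then $F$ is satisfiable with high probability.\\
(b) If $\rho>r_k$, then $F$ is unsatisfiable with high probability, provided that the model is balanced and satisfies at least one of the following conditions:
\begin{enumerate}
\item[(i)] $\sum_iw_i\,y_1^iy_2^{k-i}\ge\alpha\big(\frac{y_1+y_2}2\big)^k$ for all $y_1,y_2\ge0$;
\item[(ii)] $2^{-k}\sum_i\binom ki(\alpha_i-\alpha)^2<\alpha/2$.
\end{enumerate}
\end{theorem}

Part (b) uses standard arguments, and is included to show where part (a) is sharp. Condition (i) covers the models of \cite{Vor}. If the proportions $w_i/\alpha$ are close enough to those of the uniform model, condition (ii) holds for $\alpha$ slightly above $r_k$. For such proportions, therefore, the transition occurs at density $r_k$ if and only if the model is balanced.

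\begin{corollary}\label{cor:iid}
Fix the law of a random variable $I\in\{0,\dots,k\}$ and put $\gamma=\inf_{t>0}\E t^{I-k/2}$. Draw $\lfloor\alpha n\rfloor$ independent clauses, each by sampling $I$ and then a uniform clause with $I$ positive literals. If $\alpha\gamma<r_k$, the formula is satisfiable with high probability. Here $\gamma\le1$ always, and $\gamma<1$ unless $\E I=k/2$. In particular:\\
(a) Biased $k$-SAT with a fixed bias $q\in(0,1)$ is satisfiable with high probability at every density below $r_k\,(4q(1-q))^{-k/2}$.\\
(b) Suppose that two independent uniform clauses are offered at each step, and that we keep the one with more positive literals (the first in a tie). For every $k\ge3$, the formula is satisfiable with high probability at some density strictly greater than $r_k$.
\end{corollary}

\begin{remark}
For $k\ge3$ our condition is not necessary in general. As $q\to0$, Corollary \ref{cor:iid}(a) has order $q^{-k/2}$, while the true order is $q^{1-k}$ \cite{LM}. Also, some upper bound on $p_C$ is needed in Theorem \ref{thm:main}. Split the variables into groups of size $k$, and give every clause inside a group a small constant probability. All expected degrees are small, but with high probability some group receives all of its $2^k$ clauses.
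\end{remark}

Sections \ref{sec:frozen} and \ref{sec:exchange} contain the two comparisons, one for clauses and one for variables. Section \ref{sec:b} combines them to prove part (b) of Theorem \ref{thm:main}, and Section \ref{sec:a} deduces part (a). The remaining statements are proved in Section \ref{sec:apps}.

\section{$k$-SAT and frozen literals}\label{sec:frozen}

From now on $F(p)$ contains an independent Poisson$(p_C)$ number of copies of each clause $C$, and $U$ counts violated clauses with multiplicity. We call $p_C$ the \emph{intensity} of $C$. When $p_C=O(n^{1-k})$, this formula can be coupled with the original one so that they differ in at most $\sum_Cp_C^2=O(n^{2-k})=o(1)$ clauses on average. So it suffices to prove our results for the Poisson version. We will use the identity
\begin{equation}\label{eq:poisson}
\frac{d}{d\mu}\E h(N)=\E[h(N+1)-h(N)],\qquad N\sim\text{Poisson}(\mu),
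\end{equation}
which holds for every $h$ of polynomial growth.

\begin{lemma}\label{lem:phi}
The function $e_k$ is nondecreasing and $1$-Lipschitz, and it vanishes on $[0,r_k]$. The limit in (F2) is unchanged if the density depends on $n$ and tends to $\alpha$. The function $\varphi$ is continuous on $[0,\infty)^2$, vanishes where $2\sqrt{bc}\le r_k$, and satisfies $\varphi(b,c)\le e_k(b+c)$.
\end{lemma}

\pf Raising the density by $\delta$ adds at most $\delta n$ clauses on average, and each clause raises $U$ by $0$ or $1$. This gives monotonicity, the Lipschitz bound and the statement about (F2). Since $U$ is at most the number of clauses, (F1) and the Cauchy--Schwarz inequality give $e_k=0$ on $[0,r_k)$, and hence on $[0,r_k]$. So $\varphi$ vanishes where $2\sqrt{bc}\le r_k$. This region is a neighbourhood of the axes, so $\varphi$ is continuous.

Fix an optimal assignment of a uniform formula, and then keep each clause independently with probability $\lambda\le1$. This shows that $e_k(\lambda\alpha)\le\lambda e_k(\alpha)$. With $\theta=\frac12\log(b/c)$ we have $2\sqrt{bc}=(b+c)/\cosh\theta$, and therefore
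\[
\varphi(b,c)\le\frac{\cosh(\theta/(k-1))}{\cosh\theta}\,e_k(b+c)\le e_k(b+c).
\]
\done

Let $B(F)$ be the set of \emph{frozen} literals of $F$, meaning those that are false in every optimal assignment. This set is \emph{consistent}: it contains no complementary pair. The next lemma is the usual interpolation argument, as in \cite{BGT}.

\begin{lemma}\label{lem:clause}
If $\Lambda_p(\one_B)\le\Lambda_{p'}(\one_B)+\eta$ for every consistent $B\subseteq\lit$, then $\E U(F(p))\le\E U(F(p'))+\eta$.
\end{lemma}

\pf Adding $C$ to $F$ raises $U$ by one if every optimal assignment violates $C$, that is, if $C\subseteq B(F)$. Otherwise it leaves $U$ unchanged. Let $F_t=F(tp+(1-t)p')$. By \eqref{eq:poisson},
\[
\frac d{dt}\E U(F_t)=\sum_C(p_C-p'_C)\,\prob(C\subseteq B(F_t))
=\E\big[\Lambda_p(\one_{B(F_t)})-\Lambda_{p'}(\one_{B(F_t)})\big]\le\eta .
\]
Now integrate over $0\le t\le1$. \done

\section{The Exchange Process}\label{sec:exchange}

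Fix $b,c>0$. The \emph{monotone formula} $\mathrm{Mon}_n(b,c)$ has $n$ variables. Each all-positive clause has intensity $b\,k!/n^{k-1}$, each all-negative clause has intensity $c\,k!/n^{k-1}$, and there are no other clauses. In this section we turn it into a pair of uniform formulas by gradually exchanging its variables for new ones.

\medskip
\noindent\textbf{Definition and notation.} We consider formulas in which every literal is coloured red or blue.
\begin{enumerate}
\item[$\bullet$] A \emph{mixed} variable has a red positive literal and a blue negative literal. A \emph{red} variable has two red literals, and a \emph{blue} variable has two blue literals.
\item[$\bullet$] A clause of red literals has intensity $b\,k!/n^{k-1}$. A clause of blue literals has intensity $c\,k!/n^{k-1}$. A clause that uses both colours has intensity zero.
\item[$\bullet$] In these intensities $n$ is a fixed parameter. It does not follow the current number of variables.
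\item[$\bullet$] For $N=(N_0,N_1,N_2)$, let $f(N)$ be the expected value of $U$ when there are $N_0$ mixed, $N_1$ red and $N_2$ blue variables. Let $\Delta_if(N)$ be the change in $f$ when $N_i$ grows by one.
\end{enumerate}

Thus $f(n,0,0)=\E U(\mathrm{Mon}_n(b,c))$. When $N_0=0$, the formula splits into a uniform formula on the red variables and another on the blue variables. The case $s=1$ of the next lemma corresponds to \cite[Lemma 4]{Vor}.

\begin{lemma}\label{lem:var}
For every $N$ and every $s>0$,
\[
\Delta_0f(N)\le\frac s2\,\Delta_1f(N)+\frac1{2s}\,\Delta_2f(N).
\]
\end{lemma}

\pf Let $F$ be the formula on the old variables, and add a variable $x$. Let $G$ be the formula of $(k-1)$-clauses obtained by deleting $x$ from the new clauses that contain the literal $x$. Define $G'$ in the same way from $\bar x$. If $x$ is false, the clauses containing $\bar x$ are satisfied and the other new clauses reduce to $G$. If $x$ is true, we are left with $G'$ instead. So $U$ increases by
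\[
\min\{U(F\wedge G)-U(F),\ U(F\wedge G')-U(F)\}.
\]
No clause contains both $x$ and $\bar x$, so $F$, $G$ and $G'$ are independent. Moreover, the law of such a residual formula depends only on the colour of the deleted literal. For a red literal it gives intensity $b\,k!/n^{k-1}$ to each $(k-1)$-clause of old red literals, and likewise for blue.

For $j\ge1$, let $R_j$ be the conditional probability, given $F$, that an independent red residual formula raises $U(F)$ by at least $j$. Let $S_j$ be the same probability for blue. Computing the mean of the minimum from its tail probabilities, we get
\[
\Delta_0f(N)=\E\sum_{j\ge1}R_jS_j,\qquad
\Delta_1f(N)=\E\sum_{j\ge1}R_j^2,\qquad
\Delta_2f(N)=\E\sum_{j\ge1}S_j^2 .
\]
The lemma follows from $R_jS_j\le\frac s2R_j^2+\frac1{2s}S_j^2$. \done

\noindent\textbf{Distribution of the process.} The \emph{exchange process} with parameter $s$ runs during the time interval $[0,1]$. It starts with a Poisson$(n)$ number of mixed variables, each of which disappears at an independent uniform time. Independently, red variables are born at rate $sn/2$ and blue variables at rate $n/2s$. At time $t$ the three counts $N(t)$ are independent Poisson variables with means
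\[
(1-t)n,\qquad\frac{tsn}2,\qquad\frac{tn}{2s}.
\]
Since the intensity of each clause is fixed, changing the number of literals of a colour changes their degrees. This is what allows us to equalise the two densities.

\begin{lemma}\label{lem:mono}
For fixed $b,c>0$ we have $\E U(\mathrm{Mon}_n(b,c))\le\varphi(b,c)\,n+o(n)$.
\end{lemma}

\pf The function $f$ is at most the expected number of clauses, so it has polynomial growth. By \eqref{eq:poisson} and Lemma \ref{lem:var},
\[
\frac d{dt}\E f(N(t))=n\,\E\left[\Big(-\Delta_0f+\frac s2\Delta_1f+\frac1{2s}\Delta_2f\Big)(N(t))\right]\ge0 .
\]
Hence $\E f(N(0))\le\E f(N(1))$.

Next we remove the Poisson fluctuations. Write $|\cdot|$ for the $\ell^1$ norm. Each $\Delta_if(N)$ is nonnegative and at most the expected number of new clauses, which is at most $A(|N|/n)^{k-1}$ with $A=A(k,b,c)$. Therefore
\[
|f(N)-f(N')|\le A\,|N-N'|\left(\frac{|N|+|N'|}n\right)^{k-1}.
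\]
By the Cauchy--Schwarz inequality, replacing $N(0)$ or $N(1)$ by its rounded mean changes the expectation of $f$ by $O(\sqrt n)$. With $n_1=\lfloor sn/2\rfloor$ and $n_2=\lfloor n/2s\rfloor$, we obtain
\[
f(n,0,0)\le f(0,n_1,n_2)+O(\sqrt n).
\]

The formula on the right is a disjoint union of two uniform formulas, so its value of $U$ is the sum of theirs. The red one has $n_1$ variables and density
\[
\frac{b\,k!/n^{k-1}}{\nu_{n_1}}=2^kb\left(\frac{n_1}n\right)^{k-1}\longrightarrow2bs^{k-1}.
\]
In the same way, the density of the blue one tends to $2cs^{1-k}$. By Lemma \ref{lem:phi},
\[
f(n,0,0)\le\left(\frac s2\,e_k(2bs^{k-1})+\frac1{2s}\,e_k(2cs^{1-k})\right)n+o(n).
\]
Take $s=(c/b)^{1/(2k-2)}$. Then both densities equal $2\sqrt{bc}$, and the bracket equals $\varphi(b,c)$. \done

\section{Proof of Theorem \ref{thm:main} part (b)}\label{sec:b}

A majorant bounds $\Lambda_p$ by a sum of $k$th powers. If $y$ is constant on large classes of literals, this sum is essentially the clause polynomial of a disjoint union of monotone formulas. We first show that it is enough to consider such $y$.

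A partition $\pcal$ of the variables induces a partition of $\lit$: each class contributes the set of its positive literals and the set of its negative literals. For $y\in\mathbb R^\lit$, let $y^\pcal$ be obtained by averaging $y$ over each of these sets. The following is a form of the weak regularity lemma of Frieze and Kannan \cite{FK}.

\begin{lemma}\label{lem:reg}
Let $p_C\le Kn^{1-k}$ for all $C$, and let $\delta>0$. Every partition of the variables into $m$ classes has a refinement $\pcal$, with at most $4^{K^2/\delta^2}m$ classes, such that
\[
\Lambda_p(\one_B)\le\Lambda_p(\one_B^\pcal)+2\delta n\qquad\text{for all }B\subseteq\lit .
\]
\end{lemma}

\pf Give $\lit^k$ the uniform probability measure. Put $W(u_1,\dots,u_k)=n^{k-1}p_C$ if $u_1,\dots,u_k$ form a clause $C$, and $W=0$ otherwise. Then $0\le W\le K$. Let $W_\pcal$ be the conditional expectation of $W$ given the classes of the $k$ literals. We have
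\[
\Lambda_p(y)=\frac{2^kn}{k!}\langle W,y^{\otimes k}\rangle,\qquad
\Lambda_p(y^\pcal)=\frac{2^kn}{k!}\langle W_\pcal,y^{\otimes k}\rangle,
\]
and $2^k/k!\le2$. So if the conclusion fails for $\pcal$ and $B$, then $\langle W-W_\pcal,\one_B^{\otimes k}\rangle>\delta$.

In that case split each class into at most four parts, according to which of $x$ and $\bar x$ lie in $B$. For the new partition $\pcal'$, the set $B$ is a union of classes of literals. Hence $\langle W_{\pcal'}-W_\pcal,\one_B^{\otimes k}\rangle>\delta$, and so
\[
\|W_{\pcal'}\|_2^2=\|W_\pcal\|_2^2+\|W_{\pcal'}-W_\pcal\|_2^2>\|W_\pcal\|_2^2+\delta^2 .
\]
Starting from the given partition, this can happen at most $K^2/\delta^2$ times. \done

\noindent\textbf{Proof of Theorem \ref{thm:main} part (b).} Fix $\delta\in(0,1)$. Round each $a_u$ up to a positive multiple of $\delta$; the result is still a majorant. Group the variables by the rounded pair $(a_x,a_{\bar x})$, and refine this partition by Lemma \ref{lem:reg}. We get classes $V_1,\dots,V_m$, with $m$ bounded in terms of $K$ and $\delta$. Let $n_j=|V_j|$, and let $(b_j,c_j)$ be the rounded pair on $V_j$. Let $p'$ be the array of the disjoint union of the formulas $\mathrm{Mon}_{n_j}(b_j,c_j)$ on the sets $V_j$.

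Suppose that $B$ contains $h_j^+$ positive and $h_j^-$ negative literals of $V_j$. Lemma \ref{lem:reg} and the definition of a majorant give
\[
\Lambda_p(\one_B)\le\sum_jn_j\left[b_j\Big(\frac{h_j^+}{n_j}\Big)^k+c_j\Big(\frac{h_j^-}{n_j}\Big)^k\right]+2\delta n .
\]
On the other hand,
\[
\Lambda_{p'}(\one_B)=\sum_j\frac{k!}{n_j^{k-1}}\left[b_j\binom{h_j^+}k+c_j\binom{h_j^-}k\right].
\]
Since $h^k-k!\binom hk\le\binom k2h^{k-1}$ and $h_j^\pm\le n_j$, we have $\Lambda_p(\one_B)\le\Lambda_{p'}(\one_B)+2\delta n+O(1)$, uniformly in $B$. By Lemmas \ref{lem:clause} and \ref{lem:mono},
\begin{align*}
\E U(F(p))&\le\sum_j\E U\big(\mathrm{Mon}_{n_j}(b_j,c_j)\big)+2\delta n+O(1)\\
&\le\sum_jn_j\,\varphi(b_j,c_j)+2\delta n+o(n).
\end{align*}
The last error is $o(n)$ because $m$ is bounded, $n_j\le n$, and the pairs $(b_j,c_j)$ lie in a fixed finite set.

Finally, $\varphi$ is uniformly continuous on $[0,K+1]^2$. Letting $\delta\to0$ after $n\to\infty$ proves the first inequality in part (b). The second follows from Lemma \ref{lem:phi}. \done

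\section{Proof of Theorem \ref{thm:main} part (a)}\label{sec:a}

Under the hypothesis of part (a), part (b) shows that on average only $o(n)$ clauses need to be violated. We now remove these last violations. Lemma \ref{lem:short} is a version of Carenini's comparison of short and full clauses \cite{Carenini}, an idea that goes back to Friedgut \cite{Friedgut}. Lemmas \ref{lem:tail} and \ref{lem:exact} follow the deletion argument of \cite{OAI2,Pan}. We give full proofs because our arrays are not uniform.

In the three lemmas we assume that $n$ is large and that, for a constant $K\ge1$,
\begin{equation}\label{eq:two}
K^{-1}n^{1-k}\le p_C\le Kn^{1-k}\qquad\text{for all }C .
\end{equation}
The constants $A_1,A_2,\dots$ depend only on $k$ and $K$.

\begin{definition}
An \emph{$r$-solution} of a formula assigns true, false or $*$ to each variable, uses $*$ at most $r$ times, and gives every clause a true literal or a starred variable.

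Let copies of each clause $C$ arrive in an independent Poisson process of rate $p_C/n$. Let $F_t$ consist of the clauses that have arrived by time $t$, and let $F_t^x$ consist of those among them that avoid the variable $x$. Put
\[
X_r=\min\big(n,\ \inf\{t:F_t\text{ has no $r$-solution}\}\big),
\]
and define $X_r^x\ge X_r$ in the same way from $F_t^x$.
\end{definition}

Note that $F_{\lambda n}$ is distributed as $F(\lambda p)$. For the next two lemmas, fix $x$ and $r$. Call a formula on the other $n-1$ variables \emph{dead} if it has no $r$-solution, and \emph{alive} otherwise. We use two auxiliary Poisson formulas on these variables.
\begin{enumerate}
\item[$\bullet$] $G$ gives intensity $Kn^{1-k}$ to every $(k-1)$-clause. It consists of $J$ independent uniform $(k-1)$-clauses, where $J$ is Poisson with mean at most $2^{k-1}K/(k-1)!\le2K$.
\item[$\bullet$] $H_t$ is the state at time $t$ of a process in which every $k$-clause arrives at rate $K^{-1}n^{-k}$. The total rate $\beta$ of this process is bounded below by a positive constant.
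\end{enumerate}
For a fixed formula $\Phi$ on these variables, let $\pi(\Phi)=\prob(\Phi\wedge G\text{ is dead})$.

\begin{lemma}\label{lem:short}
If $1/n\le\eps\le1$ and $\pi(\Phi)\ge\eps$, then for all $t\ge0$,
\[
\prob(\Phi\wedge H_t\text{ is alive})\le\exp\big(1-t\eps^{3/2}/A_1\big).
\]
\end{lemma}

\pf Let $\Psi$ be any alive formula, and let $h$ be the number of literals that are false in all its $r$-solutions. These literals lie on distinct variables. A single new clause kills $\Psi$ iff all its literals are among them. For a uniform $j$-clause this has probability $\kappa_j=2^{-j}\binom hj/\binom{n-1}j$. Put $q=\max(h-k+1,0)/(2(n-k))$. Since $k\ge3$,
\[
\kappa_k=q\,\kappa_{k-1},\qquad
\kappa_{k-1}\le\Big(\frac h{2(n-1)}\Big)^2\le\min\Big\{\frac14,\Big(q+\frac kn\Big)^2\Big\}.
\]
Let $0<\ell\le n$. The formula $H_\ell$ kills $\Psi$ with probability at least $1-\exp(-\beta\ell q\kappa_{k-1})$. If $\beta\ell q\ge2$, this is at least $\kappa_{k-1}$, because $\kappa_{k-1}\le1/4$. If $\beta\ell q<2$, then $\kappa_{k-1}\le(2/\beta+k)^2/\ell^2\le A_2/\ell^2$. So for a uniform $(k-1)$-clause $C'$,
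\begin{equation}\label{eq:replace}
\prob(\Psi\wedge C'\text{ is dead})\le\prob(\Psi\wedge H_\ell\text{ is dead})+A_2/\ell^2 .
\end{equation}
This also holds, trivially, when $\Psi$ is dead.

Given $J$, replace the clauses of $G$ one at a time by independent copies of $H_\ell$. At each step apply \eqref{eq:replace}, conditionally on all the other clauses. Averaging over $J$, which is independent of the process $H$, we get
\[
\eps\le\pi(\Phi)\le\prob(\Phi\wedge H_{J\ell}\text{ is dead})+2KA_2/\ell^2 .
\]
Choose $\ell=(4KA_2/\eps)^{1/2}$, which is at most $n$ for large $n$. Then $H_{J\ell}$ kills $\Phi$ with probability at least $\eps/2$.

Make $m=\lceil4/\eps\rceil$ independent attempts of this kind in consecutive time intervals. They all fail with probability at most $e^{-2}$. Their total duration has mean at most $2K\ell m$, so it exceeds $L=16K\ell m$ with probability at most $1/8$. Hence $\Phi\wedge H_L$ is alive with probability at most $e^{-2}+1/8<e^{-1}$. Using disjoint intervals of length $L$, we see that $\Phi\wedge H_t$ is alive with probability at most $e^{-\lfloor t/L\rfloor}$. It remains to note that $L\le A_1\eps^{-3/2}$. \done

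\begin{lemma}\label{lem:tail}
For all $x$ and $r$ we have $\E(X_r^x-X_r)^{6/5}\le A_3$.
\end{lemma}

\pf Since $0\le X_r^x-X_r\le n$, it suffices to prove that
\begin{equation}\label{eq:tail}
\prob(X_r^x-X_r\ge s)\le A_4\,s^{-5/4}\qquad\text{for }1\le s\le n .
\end{equation}
Take the clauses that contain the literal $x$ and arrive by time $n$, and delete $x$ from them. By the upper bound in \eqref{eq:two}, we can enlarge the result to a copy $G^+$ of $G$. Construct $G^-$ from $\bar x$ in the same way. We can do this so that $G^+$, $G^-$ and the process $(F_t^x)_{t\ge0}$ are independent.

Put $\eps=s^{-5/8}\ge1/n$. Let $\tau$ be the first time at which $\pi(F_t^x)\ge\eps$, with $\tau=\infty$ if there is none, and let $T=X_r^x-s$. Both are determined by the process $(F_t^x)$, and $\tau$ is a stopping time for it.

Suppose that $X_r^x-X_r\ge s$. Then $0\le X_r\le T<n$, so $F_T$ has no $r$-solution. It follows that $F_T^x\wedge G^+$ is dead, since otherwise setting $x$ to false would give an $r$-solution of $F_T$. Likewise $F_T^x\wedge G^-$ is dead. Given the process $(F_t^x)$, both are dead with probability $\pi(F_T^x)^2$, and this is less than $\eps^2$ if $T<\tau$. Therefore
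\[
\prob(X_r^x-X_r\ge s)\le\eps^2+\prob(T\ge\tau).
\]

If $T\ge\tau$, then $\tau$ is finite and $F^x_{\tau+s/2}$ is alive. By the strong Markov property and the lower bound in \eqref{eq:two}, the clauses arriving in $(\tau,\tau+s/2]$ contain a copy of $H_{s/2}$ that is independent of $F_\tau^x$. So Lemma \ref{lem:short} gives $\prob(T\ge\tau)\le\exp(1-s^{1/16}/2A_1)$. As $\eps^2=s^{-5/4}$, this proves \eqref{eq:tail}. \done

\begin{lemma}\label{lem:exact}
Suppose that \eqref{eq:two} holds and that $\E U(F(p))=o(n)$. Then for every fixed $\lambda\in(0,1)$, the formula $F(\lambda p)$ is satisfiable with high probability.
\end{lemma}

\pf Let $1\le j\le n$. The clauses that arrive strictly before time $X_j$ have a $j$-solution. Adding stars if necessary, we may assume that it has exactly $j$ of them. If $x$ is starred, then the restriction to the other variables is a $(j-1)$-solution of $F_t^x$ for all $t<X_j$, and so $X_{j-1}^x\ge X_j$. Consequently
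\[
j\,(X_j-X_{j-1})^{6/5}\le\sum_x(X_{j-1}^x-X_{j-1})^{6/5}.
\]
Lemma \ref{lem:tail} and Jensen's inequality give $\E(X_j-X_{j-1})\le(A_3n/j)^{5/6}$. Summing over $j\le r$, we get $\E(X_r-X_0)\le A_5\,n^{5/6}r^{1/6}$.

Choose positive integers $r=o(n)$ with $\E U(F_n)=o(r)$. If $U(F_n)\le r$, then starring one variable in each violated clause gives an $r$-solution of $F_n$, so $X_r=n$. If $F_{\lambda n}$ is unsatisfiable, then $X_0\le\lambda n$. By Markov's inequality,
\[
\prob(F_{\lambda n}\text{ is unsatisfiable})\le\frac{\E U(F_n)}r+\frac{A_5}{1-\lambda}\Big(\frac rn\Big)^{1/6}\longrightarrow0 .
\]
\done

\noindent\textbf{Proof of Theorem \ref{thm:main} part (a).} We return to the array $p$ and the constant $K$ of the theorem. Choose $\alpha<r_k$ such that $\rho(a)\le\alpha$ for all large $n$. For $\delta\in(0,1)$ put
\[
p'_C=(1+\delta)p_C+\delta\nu_n,\qquad a'_u=(1+\delta)a_u+\delta/2 .
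\]
By \eqref{eq:weights} with $z\equiv1$, the constant vector $\delta/2$ is a majorant of the uniform array of density $\delta$. So $a'$ is a majorant of $p'$. Since $a_u\le K$,
\[
4a'_xa'_{\bar x}\le(1+\delta)^2\alpha^2+4(1+\delta)\delta K+\delta^2 .
\]
Fix $\delta$ so small that the right side is at most $r_k^2$. Then $\varphi(a'_x,a'_{\bar x})=0$ for all $x$, and part (b), with a larger $K$, gives $\E U(F(p'))=o(n)$.

The array $p'$ satisfies \eqref{eq:two} for a suitable constant. By Lemma \ref{lem:exact}, $F(p'/(1+\delta))$ is satisfiable with high probability. Since $p\le p'/(1+\delta)$, we can realise $F(p)$ as a subformula of it. \done

\section{Proof of Theorem \ref{thm:sign} and of the corollaries}\label{sec:apps}

In each application below, $p_C=O(n^{1-k})$ and the weights $z_u$ lie between two positive constants. So the majorant \eqref{eq:weights} is bounded, as Theorem \ref{thm:main} requires.

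\medskip
\noindent\textbf{Proof of Corollary \ref{cor:deg}.} With $z\equiv1$, \eqref{eq:weights} gives $a_u=d(u)/k$. Apply Theorem \ref{thm:main}, and recall that $e_k$ is nondecreasing. \done

\noindent\textbf{Proof of Corollary \ref{cor:cfs}.} Take $z_u=\omega_u^{-1}(\omega_u\omega_{\bar u})^{k/(2k-2)}$, and put
\[
S=\sum_u\omega_uz_u=2\sum_x(\omega_x\omega_{\bar x})^{k/(2k-2)} .
\]
Expanding $S^{k-1}$ shows that $(k-1)!\sum_{C\ni u}\prod_{v\in C\setminus\{u\}}\omega_vz_v\le S^{k-1}$. So \eqref{eq:weights} gives $a_u\le\frac1k\,\omega_uz_u^{1-k}(S/D)^{k-1}$. Since $(z_xz_{\bar x})^{k-1}=\omega_x\omega_{\bar x}$, we obtain $\rho(a)\le\frac2k(S/D)^{k-1}$. Now apply Theorem \ref{thm:main}(a). \done

\noindent\textbf{Proof of Theorem \ref{thm:sign} part (a).} Fix $t>0$ with $\sum_iw_it^{i-k/2}<r_k$. Take $z_x=t^{1/2}$ and $z_{\bar x}=t^{-1/2}$ for all $x$. Among the clauses with $i$ positive literals, those that contain the literal $x$ have total intensity
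\[
\binom{n-1}{k-1}\binom{k-1}{i-1}\alpha_i\nu_n\le i\,w_i .
\]
Similarly, those that contain $\bar x$ have total intensity at most $(k-i)w_i$. Hence \eqref{eq:weights} gives
\[
t^{k/2}a_x\le\sum_i\frac ik\,w_it^{i-k/2},\qquad
t^{-k/2}a_{\bar x}\le\sum_i\frac{k-i}k\,w_it^{i-k/2}.
\]
It follows that $2\sqrt{a_xa_{\bar x}}\le t^{k/2}a_x+t^{-k/2}a_{\bar x}\le\sum_iw_it^{i-k/2}$. So Theorem \ref{thm:main}(a) applies. \done

\noindent\textbf{Proof of Corollary \ref{cor:iid}.} Choose $\alpha'>\alpha$ with $\alpha'\gamma<r_k$. The sign-dependent model with $w_i=\alpha'\prob(I=i)$ has $\rho=\alpha'\gamma$. Its Poisson version is a list of independent clauses with the stated law, and with high probability this list has more than $\alpha n$ entries. So the first claim follows from Theorem \ref{thm:sign}(a). The claims about $\gamma$ were noted after \eqref{eq:rho}.

In (a) we have $\E t^{I-k/2}=(qt^{1/2}+(1-q)t^{-1/2})^k$, whose minimum is $(4q(1-q))^{k/2}$. In (b) the kept clauses are independent, and each is uniform given its number $I$ of positive literals. Here $I$ is the larger of two independent $\mathrm{Bin}(k,1/2)$ variables. Thus $\E I>k/2$ and $\gamma<1$. \done

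\noindent\textbf{Proof of Theorem \ref{thm:sign} part (b).} Since the model is balanced, $\alpha=\rho>r_k$.

\medskip
\noindent\textbf{Case I: condition (i) holds.} Suppose that a consistent set $B$ has $y_1n$ positive and $y_2n$ negative literals. Then $\Lambda_p(\one_B)=n\sum_iw_iy_1^iy_2^{k-i}+O(1)$. For the uniform array of density $\alpha$, the corresponding value is $n\alpha(\frac{y_1+y_2}2)^k+O(1)$. So Lemma \ref{lem:clause} gives $\E U(F)\ge e_k(\alpha)n-o(n)$.

We have $e_k(\alpha)>0$, as in \cite{Pan}; otherwise Lemma \ref{lem:exact} for the uniform array would contradict (F1). Each clause changes $U$ by at most one, so the Efron--Stein inequality gives $\mathrm{Var}\,U(F)\le\sum_Cp_C=O(n)$. Hence $U(F)>0$ with high probability.

\medskip
\noindent\textbf{Case II: condition (ii) holds.} We bound the second moment of a likelihood ratio, as is usual for planted models (see for example \cite{MNS}). For $\xi\in\{\pm1\}^n$, let $\prob_\xi$ be the law of $F$ after $x$ and $\bar x$ are interchanged for every variable with $\xi_x=-1$. This operation preserves satisfiability. Let $\mathbb Q$ be the law of the uniform formula of density $\alpha$. Put $L_\xi=d\prob_\xi/d\mathbb Q$ and $L=2^{-n}\sum_\xi L_\xi$. Then
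\[
\prob(F\text{ is satisfiable})=\E_{\mathbb Q}[L;\ \text{satisfiable}]\le(\E_{\mathbb Q}L^2)^{1/2}\,\mathbb Q(\text{satisfiable})^{1/2}.
\]
By (F1), it suffices to show that $\E_{\mathbb Q}L^2=O(1)$.

For a sign pattern $\sigma\in\{\pm1\}^k$ with $i$ positive entries, let $g(\sigma)=\alpha_i$. This function is symmetric, so its Fourier expansion has the form
\[
g(\sigma)=\alpha+\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}\hat g_{|S|}\prod_{j\in S}\sigma_j .
\]
Balance gives $\hat g_1=\sum_iw_i(2i-k)/k=0$. By Parseval's identity, $v=\sum_{j\ge2}\binom kj\hat g_j^2$ is the left side of (ii).

Let $p^\xi$ be the array of $\prob_\xi$, and put $m=\frac1n\sum_x\xi_x\xi'_x$. For independent Poisson counts,
\begin{align*}
\log\E_{\mathbb Q}[L_\xi L_{\xi'}]&=\sum_C\frac{(p_C^\xi-\alpha\nu_n)(p_C^{\xi'}-\alpha\nu_n)}{\alpha\nu_n}
=\frac{2^k\nu_n}\alpha\sum_{|V|=k}\ \sum_{\emptyset\ne S\subseteq V}\hat g_{|S|}^2\prod_{x\in S}\xi_x\xi'_x\\
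&=\frac n\alpha\sum_{j\ge2}\binom kj\hat g_j^2m^j+O(1)\ \le\ \frac v\alpha\,nm^2+O(1),
\end{align*}
where $V$ runs over sets of variables. For independent uniform $\xi$ and $\xi'$, the number $m$ is an average of $n$ independent fair signs. Put $\theta=v/\alpha<1/2$, and let $Z$ be an independent standard normal variable. Using $\cosh y\le e^{y^2/2}$, we get
\[
\E e^{\theta nm^2}=\E e^{\sqrt{2\theta n}\,mZ}\le\E e^{\theta Z^2}=(1-2\theta)^{-1/2}.
\]
Hence $\E_{\mathbb Q}L^2=O(1)$. \done

\end{document}
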